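# Stochastic Variance-Reduced Simulation of Full-Batch Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many component gradients are needed to reproduce the iterates of full-batch gradient descent on an average of $n$ convex, $L$-smooth functions. For $K$ steps of size $\eta\le 1/L$, relative accuracy $\epsilon$ and $\kappa=L\eta K\geq 1$, the dimension-free gradient complexity is
$$\tilde\Theta\Big(\min\Big\{nK,\ n+\frac{n^{2/3}\kappa^{1/3}}{\epsilon^{2/3}}+\sqrt{\frac{n\kappa}{\epsilon}}\Big\}\Big).$$
The upper bound is attained by a variance-reduced method that returns the whole trajectory. The lower bound holds for every randomized algorithm, even if only the last iterate is requested. In particular, for $\eta=1/L$ and $K\le n^{3/2}$, reproducing $K$ passes of gradient descent to accuracy of order $n^{-1/2}$ takes $\Theta(K^{1/3})$ passes over the data. We also obtain the corresponding characterization for gradient flow.

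## 1 Introduction

Many estimators in machine learning are defined by the algorithm that computes them. The basic example is gradient descent (GD) on an empirical risk,
$$x_{k+1}=x_k-\eta\nabla f(x_k),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1.1}$$
Stopping (1.1) early acts as a regularizer (Yao et al., 2007; Ali et al., 2019). On separable data, the iterates select a particular classifier even though $f$ has no minimizer (Soudry et al., 2018). Statistical inference has been developed for the entire path of the limiting gradient flow (Li and Giessing, 2026). These results concern the iterates themselves, and they need not apply to other points with the same training loss.

Running $K$ steps of (1.1) costs $nK$ component gradients. Finite-sum solvers reduce the training loss much faster (Johnson and Zhang, 2013; Allen-Zhu, 2018), but their guarantees do not place their output near $x_K$.

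Two standard methods do follow the path. Minibatch stochastic gradient descent (SGD) needs a bound on the gradient variance, and its cost for accuracy $\epsilon$ grows as $\epsilon^{-2}$. The implicit Euler scheme has first-order error regardless of smoothness (Rulla, 1996; Nochetto et al., 2000), but it makes at least about $1/\epsilon$ passes over the data. At the usual statistical scale $\epsilon\asymp n^{-1/2}$, this is $\sqrt n$ passes. Meanwhile, lower bounds for finite-sum minimization (Woodworth and Srebro, 2016) do not account for the cost of following a prescribed path. This leaves the following question:

**How many component gradients are necessary and sufficient to reproduce full-batch gradient descent?**

We settle this question for smooth convex components, up to one logarithmic factor. The answer depends on $\kappa=L\eta K$, which plays the role of a condition number.

**Our Contributions**

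- We give an algorithm, VR-Track, that reproduces all $K$ iterates with error at most $\epsilon\|x_K-x_0\|$ using $\tilde O(n+n^{2/3}\kappa^{1/3}/\epsilon^{2/3}+\sqrt{n\kappa/\epsilon})$ component gradients. The analysis charges the variance of a semi-stochastic gradient to the decrease of $\|\nabla f\|^2$ along the exact path. These charges telescope, so strong convexity is not needed.
- We prove that no randomized algorithm improves on the better of GD and VR-Track by more than a logarithmic factor. Query points may be arbitrary. When $\epsilon\le n^{-1/2}$ and $\kappa\le n/\epsilon$, the bounds agree up to a constant.
- We deduce that early stopping can be polynomially more expensive than explicit regularization. For $K=n$, $\eta=1/L$ and $\epsilon\asymp n^{-1/2}$, the early-stopped iterate takes $\Theta(n^{1/3})$ passes. The corresponding ridge solution takes $O(\log n)$ passes.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The symbols $O,\Omega,\Theta,\asymp$ hide absolute constants, and a tilde also hides logarithmic factors. Throughout,
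$$\kappa=L\eta K,\qquad R=\|x_K-x_0\|,\qquad g_k=\nabla f(x_k),\qquad \gamma_k=\|g_k\|^2 .$$

## 2 Related Work

For least squares, the gap between stochastic and full-batch methods was studied by Lin and Rosasco (2017) and Ali et al. (2020). Jin et al. (2022) analyzed the stochastic variance-reduced gradient method (SVRG) as an iterative regularizer for linear inverse problems. These analyses use the linearity of the gradient.

Semi-stochastic gradients have also been used to simulate diffusions. Zou et al. (2018) coupled an SVRG-driven Hamiltonian sampler to its continuous dynamics. They used unbiasedness to make the gradient errors add in squares, obtaining a term of order $n^{2/3}\epsilon^{-2/3}$; see also Chatterji et al. (2018). Our recursion (B.1) uses the same decomposition. Hu et al. (2021) gave bounds for approximating underdamped Langevin dynamics that match in $n$, dimension and accuracy. These works assume strong convexity and do not determine the dependence on conditioning.

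For a single differential equation with a Lipschitz right-hand side, the randomized exponent $2/3$ is known (Kacewicz, 2006; Heinrich and Milla, 2008), with the Lipschitz constant and the horizon treated as constants. Our treatment of very long horizons is a discrete version of the implicit Euler estimates of Rulla (1996) and Nochetto et al. (2000).

Our lower bound uses a smoothed maximum of affine functions (Guzmán and Nemirovski, 2015), random hidden directions (Woodworth and Srebro, 2016), and a norm term that neutralizes distant queries (Diakonikolas and Guzmán, 2020). We add a shared clock coordinate, which makes GD visit many pieces of every component.

Table 1 compares the resulting bounds. Its second and third rows are what the standard analyses give for our problem.

**Table 1.** Component gradients needed to reproduce GD with error $\epsilon R$. Here $\sigma^2$ is a uniform bound on the gradient variance.

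| Method | Gradient complexity |
|---|---|
| GD | $nK$ |
| Minibatch SGD | $O\big(K+\eta^2K^2\sigma^2/(\epsilon R)^2\big)$ |
| Implicit Euler with an accelerated solver | $\tilde O\big(n/\epsilon+\sqrt{n\kappa/\epsilon}\big)$ |
| VR-Track (Theorem 4.4) | $\tilde O\big(n+n^{2/3}\kappa^{1/3}/\epsilon^{2/3}+\sqrt{n\kappa/\epsilon}\big)$ |
| Any algorithm (Theorem 4.6) | $\Omega\big(nK\wedge\big(n+n^{2/3}\kappa^{1/3}/\epsilon^{2/3}+\sqrt{n\kappa/\epsilon}\big)\big)$ |

## 3 The Proposed Algorithm

VR-Track, given in Algorithm 1, has two phases. The second is used only for very long horizons.

Phase I runs in epochs. As in SVRG (Johnson and Zhang, 2013), epoch $r$ computes a full gradient at a snapshot $\tilde x$ drawn from the preceding epoch. At step $k$ it draws $b_k\sim\mathrm{Poisson}(\eta/h_r)$ and independent uniform indices $i_1,\dots,i_{b_k}\in[n]$, and sets
$$\hat x_{k+1}=\hat x_k-\eta\nabla f(\tilde x)-h_r\sum_{l=1}^{b_k}\big(\nabla f_{i_l}(\hat x_k)-\nabla f_{i_l}(\tilde x)\big).\tag{3.1}$$
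The conditional mean of (3.1) is exactly one GD step. An empty batch costs no queries, so arbitrarily small step sizes can be followed without discretization error. Poisson clocks are used for a similar purpose by Bierkens et al. (2019) and Even et al. (2021). After an initial stage of geometric growth, the epoch starting at step $k$ has length proportional to $(k+1/(L\eta))^{2/3}$.

Phase II replaces long blocks of GD steps by proximal steps. It solves them with Katyusha (Allen-Zhu, 2018), whose guarantee is recalled in Lemma A.4.

The parameters, whose constants we have not optimized, are
$$a=2^{-7}\Big(\frac{n\epsilon^2}{L\eta}\Big)^{1/3},\qquad \alpha=\frac{\epsilon}{10},\qquad K_1=K\wedge\Big\lceil\frac{n}{\alpha L\eta}\Big\rceil,\qquad \omega=\frac{\alpha^2}{(6\kappa)^5}.$$

**Algorithm 1** Variance-Reduced Trajectory Tracking (VR-Track)

1. Set $\hat x_0=x_0$ and $k_0=0$.
2. **Phase I.** For $r=0,1,\dots$, while $k_r<K_1$:
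   - Set $\theta_r=k_r+1/(L\eta)$ and $m_r=\lceil\theta_r\wedge a\theta_r^{2/3}\rceil$.
   - Set $k_{r+1}=(k_r+m_r)\wedge K_1$ and $h_r=(\eta m_r/n)\wedge(1/(24L))$.
   - If $r=0$ or $m_r=1$, set $j_r=k_r$. Otherwise draw $j_r$ uniformly from $\{k_{r-1},\dots,k_r-1\}$.
   - Set $\tilde x=\hat x_{j_r}$, compute $\nabla f(\tilde x)$, and apply (3.1) for $k_r\le k<k_{r+1}$.
3. **Phase II.** Set $k=K_1$. While $k<K$:
   - Set $k'=(k+\lfloor\alpha k\rfloor)\wedge K$ and $H=\eta(k'-k)$.
   - Obtain $\hat x_{k'}$ by running Katyusha on $u\mapsto f(u)+\|u-\hat x_k\|^2/(2H)$, from $\hat x_k$, with reduction factor $\omega$.
   - Set $\hat x_l=\hat x_k$ for $k<l<k'$, and then set $k=k'$.
4. Output $\hat x_0,\dots,\hat x_K$.

## 4 Main Theory

We assume throughout that $0<\eta\le1/L$, $\kappa\ge1$ and $0<\epsilon\le1$.

**Assumption 4.1 (Smoothness).** Each $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient.

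**Assumption 4.2 (Convexity).** Each $f_i$ is convex.

An algorithm is given $x_0,n,L,\eta,K,\epsilon$. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$.

**Definition 4.3.** An algorithm is *$\epsilon$-accurate* if, on every instance, its output satisfies
$$\mathbb P\Big(\max_{k\le K}\|\hat x_k-x_k\|\le\epsilon R\Big)\ge\frac34 .$$
Its *gradient complexity* is its worst-case expected number of queries.

### 4.1 Upper Bound for VR-Track

**Theorem 4.4.** Under Assumptions 4.1 and 4.2, Algorithm 1 is $\epsilon$-accurate in every dimension. Its gradient complexity is
$$O\Big(n\log(2+n\epsilon^2)+\frac{n^{2/3}\kappa^{1/3}}{\epsilon^{2/3}}\Big)\quad\text{if }\kappa\le\frac n\epsilon,\qquad\quad O\Big(\sqrt{\frac{n\kappa}{\epsilon}}\,\log(2\kappa)\Big)\quad\text{if }\kappa>\frac n\epsilon .$$

**Remark 4.5.** The algorithm does not need to know $R$. The theorem requires neither a variance bound nor the existence of a minimizer, so it covers logistic regression on separable data.

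### 4.2 Lower Bound for Randomized Algorithms

Define
$$\mathcal Q=\min\Big\{nK,\ n+\frac{n^{2/3}\kappa^{1/3}}{\epsilon^{2/3}}+\sqrt{\frac{n\kappa}{\epsilon}}\Big\}.$$

**Theorem 4.6.** Let $\epsilon\le1/6000$. There is $d_0=\mathrm{poly}(n,\kappa,1/\epsilon)$ such that the following holds for all $d\ge d_0$. Suppose that a randomized algorithm outputs $\hat x$ with $\mathbb P(\|\hat x-x_K\|\le\epsilon R)\ge3/4$ on every instance satisfying Assumptions 4.1 and 4.2. Then its gradient complexity is $\Omega(\mathcal Q)$.

**Corollary 4.7.** For $\epsilon\le1/6000$ and $d\ge d_0$, the optimal gradient complexity is $\tilde\Theta(\mathcal Q)$. It is $\Theta(\mathcal Q)$ if also $\epsilon\le n^{-1/2}$ and $\kappa\le n/\epsilon$. In particular, if $\eta=1/L$, $K\le n^{3/2}$ and $\epsilon=c/\sqrt n$ for a fixed $0<c\le1/6000$, it is $\Theta(nK^{1/3})$.

**Remark 4.8.** For $\eta=1/L$, the corollary distinguishes the following regimes.

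- If $K\le n\epsilon^2$, a logarithmic number of passes suffices. If $K\le1/(\epsilon\sqrt n)$, GD itself is optimal.
- If $\max\{n\epsilon^2,1/(\epsilon\sqrt n)\}\le K\le n/\epsilon$, the optimal number of passes is $\tilde\Theta\big((K/(n\epsilon^2))^{1/3}\big)$. In the interior of this range, it is polynomially smaller than both $K$ and $1/\epsilon$.
- If $K\ge n/\epsilon$, the optimal number of passes is $\tilde\Theta\big(\sqrt{K/(n\epsilon)}\big)$.

**Remark 4.9.** The explicitly regularized counterpart of $x_K$ minimizes $f(x)+\|x-x_0\|^2/(2\eta K)$. By Lemma A.4, it can be computed to relative accuracy $\epsilon$ with $O((n+\sqrt{n\kappa})\log(2\kappa/\epsilon))$ queries. Theorem 4.6 shows that early stopping admits no such bound.

### 4.3 Extension to Gradient Flow

Let $\dot X_t=-\nabla f(X_t)$ with $X_0=x_0$. In this setting, $\epsilon$-accuracy means that $\sup_{t\le T}\|\hat X_t-X_t\|\le\epsilon\|X_T-x_0\|$ with probability at least $3/4$.

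**Corollary 4.10.** Let $LT\ge1$ and $\epsilon\le1/12000$. Under Assumptions 4.1 and 4.2, the optimal dimension-free gradient complexity of following the flow is
$$\tilde\Theta\Big(n+\frac{n^{2/3}(LT)^{1/3}}{\epsilon^{2/3}}+\sqrt{\frac{nLT}{\epsilon}}\Big).$$

## 5 Conclusions and Future Work

We characterized the cost of reproducing gradient descent and gradient flow on smooth convex finite sums. At statistical accuracy and for $K\le n^{3/2}$, the number of passes can be reduced to its cube root and no further. A logarithmic gap remains when $\epsilon>n^{-1/2}$ or $\kappa>n/\epsilon$, and our lower bound requires high dimension. Fixed dimension, nonconvex components and momentum methods are natural next cases.

## A Proof of Main Theory

Write $e_k=\hat x_k-x_k$ and
$$D(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle,\qquad V(u,v)=\frac1n\sum_{i=1}^n\|\nabla f_i(u)-\nabla f_i(v)\|^2 .$$
Let $\mathrm{prox}_H(z)$ denote the minimizer of $F(u)=f(u)+\|u-z\|^2/(2H)$.

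### A.1 Proof of Theorem 4.4

The first lemma describes the exact trajectory.

**Lemma A.1.** The sequence $\gamma_k$ is nonincreasing, and:

1. $D(x_k,x_j)\le\eta(k-j)(\gamma_j-\gamma_k)$ for $j\le k\le K$.
2. $\|g_0\|\le3LR$, and $\eta k\|g_k\|\le\sqrt2R$ for $k<K$.
3. $\sum_{k<K}(\eta k)^2(\gamma_k-\gamma_{k+1})\le2R^2$ and $\sum_{k<K}(\eta k+1/L)^2(\gamma_k-\gamma_{k+1})\le22R^2$.

If $R=0$, then $g_0=0$ and the algorithm is exact. We therefore assume $R>0$. The next two lemmas control the two phases.

**Lemma A.2.** With probability at least $7/8$, we have $\max_{k\le K_1}\|e_k\|\le\epsilon R/2$. With $\kappa_1=L\eta K_1$, the expected number of queries in Phase I is
$$O\big(n\log(2+n\epsilon^2)+n^{2/3}\kappa_1^{1/3}\epsilon^{-2/3}+\kappa_1\big).$$

**Lemma A.3.** Let $j<k\le K$ and $H=\eta(k-j)$. For every $z$,
$$\|\mathrm{prox}_H(z)-x_k\|^2\le\|z-x_j\|^2+2H^2(\gamma_j-\gamma_k).$$

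**Lemma A.4** (Allen-Zhu, 2018, Theorem 2.1, with a quadratic regularizer). Under Assumptions 4.1 and 4.2, for $0<\omega\le1/2$, Katyusha started at $z$ uses $O((n+\sqrt{nLH})\log(1/\omega))$ queries and returns $z'$ with
$$\mathbb E[F(z')-\min F]\le\omega\,(F(z)-\min F).$$

*Proof of Theorem 4.4.* We have $1\le\kappa_1\le11n/\epsilon$, so the last term in the cost in Lemma A.2 is dominated by the second. If $\kappa\le n/\epsilon$, then $K_1=K$ and the theorem follows.

Now let $\kappa>n/\epsilon$. Phase I costs $O(n\log(2+n)+n/\epsilon)$, which is within the claimed bound. It remains to treat Phase II when $K_1<K$. In that case $\kappa>n/\alpha$.

*Cost.* A block starting at $k$ satisfies $\alpha k\ge n/(L\eta)\ge1$, so $\lfloor\alpha k\rfloor\ge\alpha k/2$. Every block but the last therefore has $LH\ge1/2$, and there are at most $3\kappa$ blocks. Since $n\le L\eta\alpha k$ and $\log(1/\omega)=O(\log\kappa)$, the block costs $O(\sqrt{nL\eta\alpha k}\,\log\kappa)$. The starting indices grow by a factor of at least $1+\alpha/2$, so their square roots sum to $O(\sqrt K/\alpha)$. The total cost is $O(\sqrt{n\kappa/\alpha}\,\log\kappa)$.

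*Accuracy.* The function $F$ is $1/H$-strongly convex, so $F(z)-\min F\le H\|\nabla f(z)\|^2/2$. Lemma A.4 then gives, conditionally on the past,
$$\mathbb E\|\hat x_{k'}-\mathrm{prox}_H(\hat x_k)\|^2\le\omega H^2\|\nabla f(\hat x_k)\|^2 .$$
By Markov's inequality and a union bound, except with probability $3\kappa\cdot144\kappa^4\omega/\alpha^2=1/18$, every block satisfies
$$\|\hat x_{k'}-\mathrm{prox}_H(\hat x_k)\|\le\frac{\alpha}{12\kappa^2}H\|\nabla f(\hat x_k)\|.\tag{A.1}$$
Assume (A.1) and the event of Lemma A.2. Together they have probability at least $3/4$.

If $\|e_k\|\le R$, then $\|\nabla f(\hat x_k)\|\le4LR$ by Lemma A.1(2). Since $LH\le\kappa$, Lemma A.3 yields
$$\|e_{k'}\|\le\sqrt{\|e_k\|^2+2H^2(\gamma_k-\gamma_{k'})}+\frac{\alpha R}{3\kappa}.$$
As $H\le\alpha\eta k$, Lemma A.1(3) bounds the sum of the terms $2H^2(\gamma_k-\gamma_{k'})$ by $4\alpha^2R^2$. We now induct over the blocks, using $\sqrt{(u+v)^2+c}\le u+\sqrt{v^2+c}$ for $u,v,c\ge0$. At every block endpoint this gives
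$$\|e_k\|\le\epsilon R/2+2\alpha R+\alpha R\le R,$$
which also sustains the induction. Inside a block, $\|x_l-x_k\|\le\alpha\eta k\|g_k\|\le\sqrt2\alpha R$. Hence every error is at most $(\epsilon/2+5\alpha)R=\epsilon R$. ∎

### A.2 Proof of Theorem 4.6

Multiplying all $f_i$ by a constant and dividing $\eta$ by it leaves the iterates unchanged. We may therefore assume $\eta K=1/2$ and $L=2\kappa\ge2$.

Fix an integer $12\le N\le12K$, and put
$$\tau=\frac1N,\quad q=\Big\lceil\sqrt{\frac{L\tau}{n}}\Big\rceil,\quad M=nNq,\quad \delta=\frac{\tau^2}{240q},\quad \beta=\sqrt{L\delta},\quad G=1+\beta .$$
Write $x=(s,y)\in\mathbb R\times\mathbb R^p$ with $p>M$. We call $s$ the *clock* and take $x_0=(1,0)$. For orthonormal directions $u_{i\ell j}\in\mathbb R^p$, indexed by $[n]\times[N]\times[q]$, define
$$c_{\ell j}(s)=\frac{s^2}{2}-\frac{(s-\ell\tau)^2}{2}-2j\delta,\qquad \phi_{i\ell j}(x)=c_{\ell j}(s)-\beta\langle u_{i\ell j},y\rangle .$$
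Each $\phi_{i\ell j}$ is affine with gradient $(\ell\tau,-\beta u_{i\ell j})$, and is negative at the origin. The components are
$$\psi_i(x)=\max\Big\{0,\ 2G(\|x\|-2),\ \max_{\ell,j}\phi_{i\ell j}(x)\Big\},\qquad f_i(x)=\min_z\Big\{\psi_i(z)+\frac L2\|z-x\|^2\Big\}.$$

Let $P_i(x)$ be the minimizing $z$. We use the standard properties of Moreau envelopes (Bauschke and Combettes, 2017): $f_i$ is convex and $L$-smooth, $P_i$ is nonexpansive, and
$$\nabla f_i(x)=L(x-P_i(x))\in\partial\psi_i(P_i(x)).\tag{A.2}$$
Thus $\nabla f_i(x)$ is a convex combination of the gradients of the *active* pieces, namely those attaining the maximum at $P_i(x)$.

The next lemma says that $x_K$ is spread over many directions. The one after it says that an algorithm must pay for these directions separately. Set
$$\Delta=\frac1{124}\min\Big\{\sqrt{\frac{\kappa}{nN^3}},\ \frac1N\Big\}.$$

**Lemma A.5.** We have $\|x_K\|\le1$. For every set $\mathcal A$ of at most $M/120$ indices, the projection of $x_K$ onto the span of the directions outside $\mathcal A$ has norm at least $\Delta$.

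**Lemma A.6.** Let the directions form a uniformly random orthonormal frame, with $p$ at least a sufficiently large polynomial in $n,\kappa,N$. If an algorithm makes at most $M/240$ queries, its output satisfies $\mathbb P(\|\hat x-x_K\|<\Delta/2)\le1/2$.

*Proof of Theorem 4.6.* Let the algorithm have gradient complexity $Q$. Stop it before it exceeds $8Q$ queries. By Markov's inequality, it still succeeds with probability at least $5/8$.

We first show that $8Q>n/2$. Take $x_0=0$ and $f_i(x)=\|x\|^2/2-\sqrt n\,\sigma_ix^{(i)}$, where $x^{(i)}$ is the $i$-th coordinate and the $\sigma_i$ are independent uniform signs. Then $x_K=R\sigma/\sqrt n$, where $R=1-(1-\eta)^K>0$. After at most $n/2$ queries, flipping all unqueried signs preserves the transcript and moves $x_K$ by at least $\sqrt2R>2\epsilon R$. So the success probability is at most $1/2$, which proves the claim.

Next, let $A_1=n^{2/3}\kappa^{1/3}\epsilon^{-2/3}$ and $A_2=\sqrt{n\kappa/\epsilon}$, so that $(A_2/A_1)^6=\kappa\epsilon/n$. Define
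$$N^*=\min\Big\{\Big(\frac{\kappa}{n(500\epsilon)^2}\Big)^{1/3},\ \frac1{500\epsilon},\ 12K\Big\}.$$
The first entry is at most the second exactly when $\kappa\epsilon/n\le1/500$.

If $N^*<12$, the first entry is the minimum, because the other two are at least $12$. Then $A_2\le A_1=O(n)$, and the bound $8Q>n/2$ suffices.

Otherwise take $N=\lfloor N^*\rfloor$. Then $\Delta\ge500\epsilon/124>4\epsilon$. Also $R\le2$ by Lemma A.5, so $\epsilon R<\Delta/2$. Lemma A.6 forces
$$8Q>\frac M{240}\ge\frac1{240}\max\{nN,\sqrt{n\kappa N}\}.$$
There are three cases, according to which entry attains $N^*$.

- For the first entry, $nN\asymp A_1\ge A_2$.
- For the second entry, $\sqrt{n\kappa N}\asymp A_2$ and $A_1=O(A_2)$.
- For the third entry, $nN\ge nK$.

In every case $Q=\Omega(\mathcal Q)$. Since $N\le1/\epsilon$, the required dimension is polynomial in $n,\kappa,1/\epsilon$. ∎

### A.3 Proof of Corollaries 4.7 and 4.10

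For Corollary 4.7, run whichever of GD and Algorithm 1 has the smaller bound, and compare with Theorem 4.6. If $\epsilon\le n^{-1/2}$, then $\log(2+n\epsilon^2)=O(1)$.

For Corollary 4.10, put $\kappa=LT$, $K=\lceil50\kappa^2/\epsilon\rceil$ and $\eta=T/K$. The flow of a convex function is nonexpansive, so comparing it with its time shifts shows that its speed is nonincreasing. One GD step from $X_t$ therefore misses $X_{t+\eta}$ by at most $L\eta^2\|g_0\|/2$. GD steps are nonexpansive by Lemma B.1 below. With Lemma A.1(2), this gives
$$\sup_{t\le T}\|X_t-x_{\lfloor t/\eta\rfloor}\|\le\Big(\frac\kappa2+1\Big)\eta\|g_0\|\le\frac{5\kappa^2R}{K}\le\frac{\epsilon R}{10}.$$
In particular, $0.9R\le\|X_T-x_0\|\le1.1R$. An $(\epsilon/2)$-accurate algorithm for GD is thus $\epsilon$-accurate for the flow. Conversely, an $\epsilon$-accurate algorithm for the flow is $2\epsilon$-accurate for GD. Finally, $nK\ge\max\{n,A_1,A_2\}$, so the term $nK$ may be dropped from $\mathcal Q$. ∎

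## B Proof of Technical Lemmas

We use two auxiliary lemmas, which are proved in Appendix C.

**Lemma B.1.** For all $u,v$,
$$V(u,v)\le2LD(u,v),$$
$$\|\nabla f(u)-\nabla f(v)\|^2\le V(u,v)\le L\langle\nabla f(u)-\nabla f(v),u-v\rangle,$$
$$\|u-v-\eta(\nabla f(u)-\nabla f(v))\|^2\le\|u-v\|^2-\frac\eta LV(u,v).$$

**Lemma B.2.** In Phase I, $\theta_r\le3\theta_{r-1}$ and $m_{r-1}\le m_r\le3m_{r-1}$. If $m_r\ge2$, then $m_r^3\le8a^3\theta_r^2$. The number of epochs is $O\big(\log(2+n\epsilon^2)+(\kappa_1/(n\epsilon^2))^{1/3}\big)$.

### B.1 Proof of Lemma A.1

Lemma B.1 and $\eta L\le1$ give $\|g_k-g_{k+1}\|^2\le\langle g_k-g_{k+1},g_k\rangle$. This rearranges to $\gamma_{k+1}\le\langle g_k,g_{k+1}\rangle$, so $\gamma_{k+1}\le\gamma_k$.

For $j\le l<k$, convexity gives
$$f(x_{l+1})-f(x_l)\le-\eta\langle g_{l+1},g_l\rangle\le-\eta\gamma_k .$$
Also $-\langle g_j,x_{l+1}-x_l\rangle=\eta\langle g_j,g_l\rangle\le\eta\gamma_j$. Summing both inequalities over $l$ proves (1).

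The descent inequality $f(x_{l+1})\le f(x_l)-\eta\gamma_l/2$ and convexity give, for $k<K$,
$$\begin{aligned}\|x_{k+1}-x_K\|^2&\le\|x_k-x_K\|^2-2\eta\big(f(x_k)-f(x_K)\big)+\eta^2\gamma_k\\&\le\|x_k-x_K\|^2-\eta^2\sum_{k<l<K}\gamma_l .\end{aligned}$$
Hence $\|x_k-x_K\|\le R$ for all $k\le K$, and $\eta^2\sum_{l<K}l\gamma_l\le R^2$.

The first of these bounds implies $\|g_k-g_0\|\le2LR$. The average of $g_0,\dots,g_{K-1}$ has norm $R/(\eta K)\le LR$, so $\|g_0\|\le3LR$. The second bound and monotonicity imply $\eta^2k^2\gamma_k/2\le R^2$ for $k<K$. This proves (2).

Summation by parts gives
$$\sum_{k<K}(\eta k)^2(\gamma_k-\gamma_{k+1})\le\eta^2\sum_{1\le k<K}(2k-1)\gamma_k\le2R^2 .$$
The other sum in (3) is therefore at most $4R^2+2\gamma_0/L^2\le22R^2$. ∎

### B.2 Proof of Lemma A.2

Let $\mathbb E_k$ condition on everything drawn before the batch of step $k$. The sum in (3.1) is compound Poisson. Therefore $\hat x_{k+1}$ has conditional mean $\hat x_k-\eta\nabla f(\hat x_k)$, and its conditional mean squared deviation is
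$$v_k=\eta h_rV(\hat x_k,\hat x_{j_r}).$$
All second moments are finite, since the gradients are Lipschitz. Lemma B.1 gives
$$\mathbb E_k\|e_{k+1}\|^2\le\|e_k\|^2-\frac\eta LV(\hat x_k,x_k)+v_k.\tag{B.1}$$
Put
$$\Sigma=\sum_{k<K_1}\mathbb Ev_k,\qquad W=\frac\eta L\sum_{k<K_1}\mathbb EV(\hat x_k,x_k).$$
Since $e_0=0$, summing (B.1) shows that $W\le\Sigma$.

Epochs with $m_r=1$ have $v_k=0$. In the other epochs we use
$$V(\hat x_k,\hat x_{j_r})\le3V(\hat x_k,x_k)+3V(x_k,x_{j_r})+3V(x_{j_r},\hat x_{j_r}).$$
As $h_r\le1/(24L)$, the first terms contribute at most $3W/24$ to $\Sigma$.

The third term vanishes for $r=0$. For $r\ge1$, the index $j_r$ is an independent uniform draw from the $m_{r-1}$ steps of the preceding epoch. Since $m_r\le3m_{r-1}$, the third terms contribute at most $9W/24$.

For the middle term, set $k_{-1}=0$ and note that $k-j_r\le2m_r$. Lemmas B.1 and A.1(1) give
$$V(x_k,x_{j_r})\le4L\eta m_r(\gamma_{k_{r-1}}-\gamma_{k_{r+1}}).$$
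Using $h_r\le\eta m_r/n$ and Lemma B.2, we obtain
$$\begin{aligned}\Sigma&\le\frac W2+\frac{12L\eta^3}{n}\sum_{r:\,m_r\ge2}m_r^3(\gamma_{k_{r-1}}-\gamma_{k_{r+1}})\\&\le\frac\Sigma2+96\cdot2^{-21}\epsilon^2\sum_r(\eta\theta_r)^2(\gamma_{k_{r-1}}-\gamma_{k_{r+1}}).\end{aligned}$$
For $k$ in epoch $r$, the decrement $\gamma_k-\gamma_{k+1}$ occurs only in the terms $r$ and $r+1$ of the last sum. Its total weight is at most $(1+9)(\eta k+1/L)^2$. By Lemma A.1(3), the sum is at most $220R^2$. Hence
$$\Sigma\le42240\cdot2^{-21}\epsilon^2R^2\le\epsilon^2R^2/32 .$$

Let $k^*$ be the first $k\le K_1$ with $\|e_k\|>\epsilon R/2$, or $K_1$ if there is none. Multiply (B.1) by $\mathbf 1\{k<k^*\}$, take expectations and sum over $k$. This gives $\mathbb E\|e_{k^*}\|^2\le\Sigma$. Markov's inequality now bounds the failure probability by $1/8$.

Finally, $\eta/h_r\le n/m_r+24L\eta$, so epoch $r$ uses at most $3n+48L\eta(k_{r+1}-k_r)$ queries in expectation. The cost bound follows from Lemma B.2. ∎

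### B.3 Proof of Lemma A.3

Let $z^+=\mathrm{prox}_H(z)$, and let $\bar g$ be the average of $g_j,\dots,g_{k-1}$. Then $z=z^++H\nabla f(z^+)$ and $x_j=x_k+H\bar g$. Therefore
$$\|z-x_j\|^2\ge\|z^+-x_k\|^2+2H\langle\nabla f(z^+)-\bar g,\ z^+-x_k\rangle .$$
For $j\le l<k$, two applications of convexity give
$$\langle\nabla f(z^+),z^+-x_k\rangle\ge f(z^+)-f(x_k)\ge\langle g_l,z^+-x_k\rangle-D(x_k,x_l).$$
By Lemma A.1(1), $D(x_k,x_l)\le H(\gamma_j-\gamma_k)$. Averaging over $l$ and substituting proves the claim. ∎

### B.4 Proof of Lemma A.5

The origin minimizes every $\psi_i$, and hence every $f_i$. By nonexpansiveness, $\|x_k\|\le1$ and $\|P_i(x_k)\|\le1$. The norm piece is therefore never active along the trajectory.

Write $x_k=(s_k,y_k)$. The clock coordinate of each $\nabla f_i(x_k)$ lies in $[0,1]$, so $s_k\in[1/2,1]$.

Put $w_{i\ell j}(k)=\beta\langle u_{i\ell j},y_k\rangle$, and let $\lambda_{i\ell j}(k)$ be the weight of $\phi_{i\ell j}$ in (A.2) at $x_k$. Then
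$$w_{i\ell j}(k+1)=w_{i\ell j}(k)+\frac{\eta\beta^2}{n}\lambda_{i\ell j}(k).\tag{B.2}$$
Set $\bar w=\beta^2/M=L\tau\delta/(nq)$. Since $q^2\ge L\tau/n$, we have $\bar w\le q\delta=\tau^2/240$. We prove by induction on $k$ that
$$0\le w_{i\ell j}(k)\le30\bar w\quad\text{for all }i,\ell,j.\tag{B.3}$$
This holds at $k=0$. Suppose it holds up to step $k$.

*Location of the active pieces.* Fix $i$ and a step $t\le k$, and omit both from the notation. Let $v$ be the clock coordinate of $\nabla f_i(x_t)$. The clock coordinate of $P_i(x_t)$ is $s^+=s_t-v/L\in[0,1]$. At $P_i(x_t)$, the piece $(\ell,j)$ has value
$$\frac{(s^+)^2}{2}-\frac{(s^+-\ell\tau)^2}{2}-\big(2j\delta+w_{\ell j}+\delta\lambda_{\ell j}\big).\tag{B.4}$$
The bracket lies in $[0,\tau^2/4]$. The zero piece has the same form, with $\ell=0$ and no bracket. Some grid point $\ell\tau$ with $0\le\ell\le N$ is within $\tau/2$ of $s^+$. So every active $\ell$ satisfies $(s^+-\ell\tau)^2/2\le\tau^2/8+\tau^2/4$, and in particular $|s^+-\ell\tau|\le\tau$. Taking the convex combination gives $|v-s^+|\le\tau$.

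Let $\rho=L/(L+1)\ge2/3$, so that $\rho s_t=\rho s^++(1-\rho)v$. It follows that $|v-\rho s_t|\le\tau$, and that $|\ell\tau-\rho s_t|\le4\tau/3$ for every active $\ell$. Since $\rho s_t\ge1/3$ and $\tau\le1/12$, we get $v\ge1/4$, and the zero piece is inactive.

*Total movement for one $\ell$.* The clock decreases by at least $\eta/4$ per step. A given $\ell$ can be active only while the clock lies in a fixed interval of length at most $4\tau$. This happens for at most $16\tau/\eta+1$ steps. As $\eta=1/(2K)\le6\tau$, (B.2) gives
$$\sum_jw_{i\ell j}(k+1)\le22\tau\beta^2/n=22q\bar w.\tag{B.5}$$
If $q=1$, this proves (B.3) at step $k+1$.

*Balance among the $q$ pieces.* If $q\ge2$, then $q^2\le4L\tau/n$, so $q\delta\le4\bar w$. A coordinate changes at step $k$ only if its piece is active. Compare that piece in (B.4) with the others having the same $\ell$. Using $\eta\beta^2/n\le\delta$ and (B.5), we find
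$$w_{i\ell j}(k+1)\le w_{i\ell j}(k)+\delta\lambda_{i\ell j}(k)\le\min_{j'}w_{i\ell j'}(k)+2q\delta\le22\bar w+8\bar w .$$
This completes the induction.

At each step, the weights $\lambda_{i\ell j}$ of each component sum to one. By (B.2), the numbers $w_{i\ell j}(K)$ sum to $\eta K\beta^2=\beta^2/2$. By (B.3), the indices in $\mathcal A$ contribute at most $30\bar wM/120=\beta^2/4$. The remaining coordinates of $y_K$ thus sum to at least $\beta/4$, so their Euclidean norm is at least $\beta/(4\sqrt M)$. Treating $q=1$ and $q\ge2$ separately,
$$\frac{\beta^2}{M}=\frac{L\tau^3}{240nq^2}\ge\frac1{960}\min\Big\{\frac{\kappa\tau^3}{n},\ \tau^2\Big\}.$$
The claim follows because $4\sqrt{960}<124$. ∎

### B.5 Proof of Lemma A.6

Fix the random coins of the algorithm. Project its output onto the unit ball, which cannot increase its error.

For an index set $\mathcal A$, let $\psi_i^{\mathcal A}$ be $\psi_i$ with the pieces $\phi_{i\ell j}$ outside $\mathcal A$ removed, and let $f_i^{\mathcal A}$ be its envelope. We use the following observation.

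$(*)$ If all removed pieces are strictly below $\psi_i$ at $P_i(x)$, then $f_i$ and $f_i^{\mathcal A}$ have the same value and gradient at $x$.

Indeed, $\psi_i=\psi_i^{\mathcal A}$ near $P_i(x)$, and a local minimizer of a convex function is a global one.

*A simulated oracle.* The simulator maintains a set $\mathcal A$ of *revealed* indices, initially empty. The other indices are *hidden*. Let $B=4+G$, and consider a query $(i,x)$.

If $\|x\|>B$, nothing is revealed. Otherwise, call $\bar x$ a *shadow* of $x$ if it has the same norm, clock and revealed coordinates as $x$, and all its hidden coordinates are zero. Let $\bar z=P_i(\bar x)$, let $s^+$ be the clock of $\bar z$, and let $\Psi=\psi_i(\bar z)$. The pair $(s^+,\Psi)$ depends only on the norm, clock and revealed coordinates of $x$. This is because any two frames and shadows with these data differ by an orthogonal map of $\mathbb R^p$. The simulator reveals every hidden $(i,\ell,j)$ with
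$$c_{\ell j}(s^+)\ge\Psi-\delta/2.$$
In both cases it then answers according to $f_i^{\mathcal A}$.

*Each query reveals at most two indices.* For a hidden $(i,\ell,j)$, let $\zeta$ be the coordinate of $\bar z$ along $u_{i\ell j}$. Taking this coordinate in (A.2) gives $-L\zeta=-\beta\lambda+\mu\zeta$. Here $\lambda\in[0,1]$ is the weight of the piece, and $\mu\ge0$ comes from the norm piece. Thus $0\le\beta\zeta\le\delta$, and
$$c_{\ell j}(s^+)-\delta\le\phi_{i\ell j}(\bar z)\le c_{\ell j}(s^+).\tag{B.6}$$
Every newly revealed index therefore has $c_{\ell j}(s^+)\in[\Psi-\delta/2,\Psi+\delta]$.

Now consider two distinct pairs $(\ell,j)$ and $(\ell',j')$ with $\ell\tau$ and $\ell'\tau$ on the same side of $s^+$. If $\ell=\ell'$, their values of $c$ at $s^+$ differ by at least $2\delta$. If $\ell\ne\ell'$, they differ by at least $\tau^2/2-2q\delta\ge2\delta$. So at most one index is revealed on each side.

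*Agreement with the true oracle.* If $\|x\|>B$, then $\|P_i(x)\|\ge\|x\|-2G/L>4$. The norm piece strictly dominates at such points, so $(*)$ applies.

Suppose instead that $\|x\|\le B$, and that the projection of $x$ onto the directions hidden before the query has norm at most
$$\nu=\min\{\delta/(12G),\ \Delta/2\}.$$
Remove this projection, and restore the norm by lengthening the part of $y$ orthogonal to all $M$ directions. This produces a shadow within $2\nu$ of $x$, for which $\|P_i(x)-\bar z\|\le2\nu$. By (B.6), each piece that stays hidden is more than $\delta/2$ below $\psi_i$ at $\bar z$. The function $\psi_i-\phi_{i\ell j}$ is $3G$-Lipschitz, and $6G\nu\le\delta/2$. So $(*)$ applies again.

*Probability of agreement.* At every stage, the simulated run is determined by the directions revealed so far. Given those directions, the hidden ones form a uniform orthonormal frame in their orthogonal complement. For the next query, if its norm is at most $B$, the hidden projection thus has expected squared norm at most $B^2M/(p-M)$. The same holds for the output.

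There are at most $M+1$ such points. By Markov's inequality, all their hidden projections have norm at most $\nu$ with probability at least $1/2$, provided that
$$p\ge M+2(M+1)MB^2/\nu^2 .$$
This threshold is polynomial in $n,\kappa,N$.

On that event, the true and simulated runs coincide by induction, and at most $M/120$ indices are revealed. Lemma A.5 then gives $\|\hat x-x_K\|\ge\Delta-\nu\ge\Delta/2$. ∎

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

Each convex, $L$-smooth $f_i$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\|\nabla f_i(u)-\nabla f_i(v)\|^2\le2L\big(f_i(u)-f_i(v)-\langle\nabla f_i(v),u-v\rangle\big).$$
Averaging over $i$ gives $V(u,v)\le2LD(u,v)$. Averaging this bound with the one for $(v,u)$ gives $V(u,v)\le L\langle\nabla f(u)-\nabla f(v),u-v\rangle$. Jensen's inequality gives $\|\nabla f(u)-\nabla f(v)\|^2\le V(u,v)$. Consequently,
$$\|u-v-\eta(\nabla f(u)-\nabla f(v))\|^2\le\|u-v\|^2-\Big(\frac{2\eta}{L}-\eta^2\Big)V(u,v),$$
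and $\eta\le1/L$ finishes the proof. ∎

### C.2 Proof of Lemma B.2

Since $\theta_r\ge1$, we have $m_r\le\lceil\theta_r\rceil\le2\theta_r$, and hence $\theta_{r+1}\le3\theta_r$. The function $\theta\mapsto\theta\wedge a\theta^{2/3}$ is increasing, and it at most triples when $\theta$ triples. This gives $m_{r-1}\le m_r\le3m_{r-1}$. If $m_r\ge2$, then $a\theta_r^{2/3}>1$, so $m_r\le2a\theta_r^{2/3}$.

It remains to count the epochs other than the last. If $\theta_r\le a^3$, then $\theta_{r+1}\ge2\theta_r$. As $a^3/\theta_0\le n\epsilon^2$, there are $O(\log(2+n\epsilon^2))$ such epochs.

If $\theta_r>a^3$, we use $(1+t)^{1/3}\ge1+t/4$ for $t\in[0,1]$ to obtain
$$\theta_{r+1}^{1/3}\ge\theta_r^{1/3}\big(1+a\theta_r^{-1/3}\big)^{1/3}\ge\theta_r^{1/3}+a/4 .$$
Every $\theta_r$ is at most $K_1+1/(L\eta)\le2K_1$. So the number of these epochs is at most $4(2K_1)^{1/3}/a=O\big((\kappa_1/(n\epsilon^2))^{1/3}\big)$. ∎
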